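# Probabilistic FIN-type Learning: Decidability of the Probability Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambainis proved that the probability hierarchy for Popperian finite learning (PFIN) is decidable, and asked whether the same holds for unrestricted finite learning (FIN). We prove that it does. Given rational probabilities $p$ and $q$, one can decide in triply exponential time whether they give the same FIN-learning power.

The structure of the hierarchy is very different from the Popperian one. Every real probability $p\le 5/11$ gives strictly more learning power than every larger probability. In particular, the hierarchy is not well-ordered, contrary to a published statement.

## 1 Introduction

In finite learning, a machine reads the values of a total recursive function and has one attempt to output a program for it. Let $\mathrm{FIN}\langle p\rangle$ be the collection of sets of functions that can be learned in this way with probability at least $p$. The basic question is how this collection depends on $p$.

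Freivalds [7] answered the question for $p>1/2$. Daley, Kalyanasundaram and Velauthapillai [6] found the first changes below $1/2$, beginning at $24/49$. Daley and Kalyanasundaram [5] reached $12/25$. According to [4], a manuscript of theirs covers all $p>10/21$.

Ambainis [1] obtained a general answer for PFIN, where every conjecture must compute a total function. He showed that the PFIN hierarchy is well-ordered in decreasing order, and used transfinite induction to prove that it is decidable. He named the extension to FIN as the major open problem.

This paper proves two results.

- Equality of $\mathrm{FIN}\langle p\rangle$ and $\mathrm{FIN}\langle q\rangle$ is decidable for all rational $p,q\in(0,1]$, in triply exponential time (Theorem 6).
- For all reals $0<p<q\le1$ with $p\le5/11$, we have $\mathrm{FIN}\langle q\rangle\subsetneq\mathrm{FIN}\langle p\rangle$ (Theorem 3).

The closest earlier work on FIN is [3, 4], which compares finite teams of learners by means of games. The conference paper [3] claimed a well-quasi-ordering result that would have implied decidability. That claim turned out to be false, as reported in [2]. The abstract of the journal version [4] states that the FIN cut-points are well-ordered and recursively enumerable. There, $r$ is a cut-point if probability $p$ cannot be simulated by probability $q$ whenever $p\le r<q$. By Theorem 3, every $r\in(0,5/11]$ is a cut-point, so the well-ordering statement is incorrect. We use no result from [3, 4].

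Several of our tools have earlier counterparts. Our height functions reformulate the tree labelings of Kummer [8] and Ambainis [1]. Our plans are in the spirit of the games in [3, 4] and the capability trees in [5]. Lemma 7 adapts the two-argument case of the recurrence in [1]. In place of well-ordering, we use an averaging argument and a finite linear program.

## 2 Technical preliminaries

### 2.1 Notations

A *string* is a finite sequence of natural numbers. Strings form a tree under the prefix order. We write $f|t$ for the string $f(0),\dots,f(t-1)$.

In a rooted tree, $v^-$ is the parent of $v$. The *branch* at $v$ consists of $v$ and its descendants. An *antichain* is a finite nonempty set of pairwise incomparable nodes.

### 2.2 Probabilistic finite learning

A probabilistic machine reads $f(0),f(1),\dots$, uses fair random bits, and outputs at most one program. In one step it reads at most one value and uses at most one bit. A set $U$ of total recursive functions is in $\mathrm{FIN}\langle p\rangle$ if some machine, on every $f\in U$, outputs a program for $f$ with probability at least $p$. Incorrect programs may be partial.

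It is convenient to use reciprocals. We put
$$F(x)=\mathrm{FIN}\langle 1/x\rangle ,$$
so that $F(y)\subseteq F(x)$ for $y\le x$. We need the following known results only for probabilities at least $1/2$.

**Theorem 1** ([7, 6]; see also [2]).

1. For $n\ge1$, $\mathrm{FIN}\langle p\rangle$ is constant on $\left(\frac{n+1}{2n+1},\frac n{2n-1}\right]$ and is strictly larger at $p=\frac{n+1}{2n+1}$.
2. $\mathrm{FIN}\langle p\rangle$ is constant on $\left(\frac{24}{49},\frac12\right]$ and is strictly larger at $p=\frac{24}{49}$.

## 3 Decidability result

Subsection 3.1 defines plans, whose values describe the hierarchy. Subsections 3.2 and 3.3 contain technical lemmas. In Subsection 3.4 every plan is turned into a diagonalization, and in Subsection 3.5 this settles all probabilities up to $5/11$. For the remaining probabilities, Subsection 3.6 constructs a finite game and Subsection 3.7 turns its strategies into simulations. The algorithm is in Subsection 3.8.

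### 3.1 Description of probability hierarchy

We consider rooted trees with some nodes marked. Unless stated otherwise, all nodes are marked.

**Definition 1.** A *height function* is a map $h$ from the nodes to $[1,\infty)$ with $h(v)\ge h(v^-)$. For an antichain $S=\{s_1,\dots,s_k\}$, put
$$L_h(S)=\sum_{i=1}^k h(s_i)-\sum_{i=2}^k h(b_i),\tag{1}$$
where $b_i$ is the deepest ancestor that $s_i$ shares with one of $s_1,\dots,s_{i-1}$. The function $h$ is *valid* if $L_h(S)\ge|S|$ for every antichain of marked nodes.

Equivalently, $L_h(S)$ is the sum of $h(v)-h(v^-)$ over the members of $S$ and their ancestors, with $h(\mathrm{root}^-)=0$. Informally, $h(v)$ is the probability that a conjecture has been issued by $v$, measured in units of the required success probability. Validity says that there are enough conjectures for incompatible inputs.

By (1), validity survives lowering the height of the root to $1$. It also survives deleting a non-root node and passing its children to its parent.

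The branch at a non-root node $w$ is *free* if it is a chain and $h(w)\ge h(w^-)+1$. Attaching a free branch preserves validity: an antichain has at most one member in it, and that member adds at least $1$ to $L_h$.

**Definition 2.** A *plan* is a finite rooted tree whose nodes are called *moves*. Every non-root move has a pointer to one of its proper ancestors. A *play* is a path starting at the root. Taking the pointers as parent links makes the moves of a play into a tree, the *tree of the play*.

A *solution* assigns a number to each move so as to give a valid height function on the tree of every play. The *value* of the plan is the least possible maximum of a solution.

Solutions always exist, since heights may increase by $1$ along every pointer. The value is the optimum of a rational linear program. It is therefore rational, computable, and attained by a rational solution.

We will prove that, for rational $2<y<x$, we have $F(x)=F(y)$ exactly when no plan has value in $(y,x]$.

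### 3.2 Technical lemmas: plans and heights

**Lemma 1.** Let $n\ge2$. If some plan has value in $(y,x]$, then some such plan has fewer than $n$ non-root moves or has value at most $yn/(n-1)$.

**Proof.** Take such a plan with the fewest moves, and suppose it has $k\ge n$ non-root moves. Delete one of them, $v$, from all plays, and redirect pointers to $v$ to the target of $v$'s pointer. This does not increase the value. By minimality, the new plan has a solution $h_v\le y$.

Extend $h_v$ by giving $v$ the height of the target of its pointer. For an antichain $S$ in the tree of an original play, $L_{h_v}(S)\ge|S|$ if $v\notin S$, and $L_{h_v}(S)\ge|S|-1$ otherwise. Thus the average $h$ of the $k$ functions $h_v$ satisfies $L_h(S)\ge(1-1/k)|S|$. Hence $\frac k{k-1}h$ is a solution. $\Box$

**Lemma 2.** Let $H$ be valid and $m\ge3$. Put $h(v)=1$ if $H(v)\le1+1/m$, and $h(v)=\lfloor(m+3)H(v)\rfloor/m$ otherwise. Then $h$ is valid and $h\le(1+3/m)H$.

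**Proof.** The function $h$ is monotone. The difference $(1+3/m)H-h$ lies in $[0,5/m]$ at nodes of the first kind and in $[0,1/m]$ at the others. A marked antichain has at most one node of the first kind, since two would give $L_H\le1+2/m<2$. For $|S|=s\ge2$, formula (1) gives
$$L_h(S)\ge(1+3/m)s-(s+4)/m\ge s.$$
Singletons need only $h\ge1$. $\Box$

**Lemma 3.** Let $2<z\le9/4$ and $0<\kappa\le1$. Let $H$ be valid with values in $[1+\kappa,z]$. Then
$$H'=(1+\kappa)H-2\kappa-\tfrac43\kappa\max(0,H-2)$$
is valid, and $H'\le z-\kappa(z-2)/3$.

**Proof.** The transformation is increasing, fixes $2$, and sends $1+\kappa$ to $1+\kappa^2$. So $H'$ is a height function with the stated bound. For $|S|=s\ge3$,
$$L_{H'}(S)\ge(1+\kappa)s-2\kappa-\kappa s/3\ge s.$$
Let $s=2$. If a member of $S$ has $H\ge2$, then it has $H'\ge2$, which suffices. Otherwise $L_{H'}(S)=(1+\kappa)L_H(S)-2\kappa\ge2$. $\Box$

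### 3.3 Technical lemmas: machines and tokens

Fix a machine $M$ and a rational $z$. Let $H(\sigma)$ be $z$ times the probability that $M$ outputs a program within $|\sigma|$ steps on input $\sigma$. Let $E$ be the set of strings $\sigma$ such that, with probability greater than $1/z$, it outputs within those steps a program whose function extends $\sigma$.

The function $H$ is monotone, rational-valued and computable, and $E$ is recursively enumerable. We use (1) for $H$ as well, although $H$ may be less than $1$ on short strings.

**Lemma 4.** If $M$ learns $f$ with probability greater than $1/z$, then all sufficiently long prefixes of $f$ are in $E$. Every antichain $S\subseteq E$ satisfies $L_H(S)\ge|S|$.

**Proof.** The probability of a correct output within $t$ steps converges to the success probability. This gives the first statement.

The probability of an output exactly at step $|\tau|$ on input $\tau$ is $(H(\tau)-H(\tau^-))/z$. Each such output extends at most one member of $S$. Summing over all prefixes $\tau$ of members of $S$ gives $|S|/z\le L_H(S)/z$. $\Box$

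For the converse we use an on-line form of Hall's theorem on trees. Let a finite tree grow by adding leaves and marking nodes. Suppose that $h$ is always valid and $Dh$ is integer-valued, where $D$ is a positive integer. When $v$ is added, *tokens* $(v,d)$ are born on it, one for each integer $d$ with $Dh(v^-)<d\le Dh(v)$.

**Lemma 5.** There is an algorithm which, whenever a node $u$ is marked, moves tokens from ancestors of $u$ to $u$ so that the following hold.

1. Afterwards, the branch at $u$ contains at least $D$ tokens born on $u$ or its ancestors.
2. No token enters a branch while that branch is free.
3. Suppose every node is marked when added, and $u$ is attached to a leaf $p$. Then tokens are taken only from $p$. If also $h(u)=h(p)$, every token on $p$ that was born elsewhere moves to $u$.

**Proof.** Let $\beta(v)$ be the number of tokens born on $v$. Let $\chi(v)$ be $1$ if $v$ is marked and $0$ otherwise. Define
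$$\phi(v)=\max\Big(0,\ D\chi(v)-\beta(v),\ \sum_{w^-=v}\phi(w)-\beta(v)\Big).$$
By induction from the leaves, $\phi(v)$ is the maximum of $0$ and the numbers $D(|S|-L_h(S)+h(v^-))$, over marked antichains $S$ in the branch at $v$. So $\phi$ vanishes at the root and at the first node of a free branch.

We maintain that exactly $\phi(v)$ tokens have entered the branch at $v$. Node $v$ then holds $\phi(v)+\beta(v)-\sum_{w^-=v}\phi(w)\ge0$ tokens.

Marking $u$ increases $\phi$ only on the path to $u$. The increases $\delta$ satisfy $\delta(w^-)\le\delta(w)$ along that path. For each non-root $w$ on it, move $\delta(w)-\delta(w^-)$ tokens from $w^-$ to $u$. This is possible because the resulting holdings are nonnegative. Statements 1 and 2 follow.

In statement 3 we have $\phi(u)\le D$, so $\phi(p)$ does not change. If $h(u)=h(p)$, then $\phi(u)=D$. If $p$ holds a token born elsewhere, then $\phi(p)>0$ and $p$ holds exactly $D$ tokens, so all of them move. $\Box$

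When nodes are strings, the *program of a token* runs this process and prints the growing string on which the token stands.

Suppose $h\le z$, and consider an infinite path with infinitely many marked nodes. Only finitely many tokens are born on it. By statement 1, at least $D$ of them follow the whole path, and they have distinct numbers $d$. A learner can choose $d\le Dz$ uniformly and output the program of the token $(v,d)$ born on a prefix of its input. This proves the following.

**Corollary 1.** Let $h\le z$ be a computable valid height function on the extensions of a string, with $Dh$ integer-valued and with a recursively enumerable marked set. One can effectively construct a machine that learns, with probability at least $1/z$, every function having infinitely many marked prefixes.

### 3.4 Universal diagonalization

**Theorem 2.** If a plan has value $c$ and $1\le y<c$, then $F(c)\not\subseteq F(y)$.

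**Proof.** Fix a rational $z\in(y,c)$. For the $i$-th machine $M_i$, take $H$ and $E$ as in Lemma 4. We follow a play and give each move $v$ a string $\sigma_v$.

The string of the root starts as the single symbol $i$. For the $n$-th move after the root, it starts as $\sigma_u n$, where $u$ is the target of the pointer. We append zeros to $\sigma_v$ while enumerating $E$. We stop when we find a member of $E$ that extends the starting string and is a prefix of the current one.

By Lemma 4 and (1), the numbers $H(\sigma_v)\le z$ of the completed moves form a valid height function on the tree of the play. We maintain the following invariant:

> These heights have no extension, bounded by $z$, that is a valid height function on every play through the current move.

It holds at the root because $z<c$. It implies that the current move has a child in the plan. Some child has the same property for the plays through it, since otherwise the extensions for the children could be combined. We find such a child by linear programming and play it. The invariant then holds whatever height that child receives.

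The plan is finite, so at some move we append zeros forever. Let $f_i$ be the resulting function. By Lemma 4, $M_i$ does not learn $f_i$ with probability $1/y$. Thus $U=\{f_i: i\ge0\}\notin F(y)$.

Take an optimal rational solution with common denominator $D$, and apply Lemma 5 to the tree of the play as the moves start. A token on $v$ prints $\sigma_v$ as it grows. At least $D$ tokens reach the last move, and they compute $f_i$.

A learner reads $i=f(0)$, chooses $d\le Dc$ uniformly, and runs the construction. It outputs the program of the token $(v,d)$ for which the starting string of $v$ is a prefix of $f$. It succeeds on $U$ with probability at least $1/c$. $\Box$

### 3.5 Probabilities up to 5/11

In this subsection roots have height $1$. The *cost* of the branch at a child of the root is the maximum of $0$ and $|S|+1-L_h(S)$, over antichains $S$ in that branch. By (1), a height function is valid exactly when the costs sum to at most $1$.

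Suppose all heights are at most $2+b$, and put $e=1/2-b$. Formula (1) gives three bounds.

- A single node of height $2-a$ costs at least $a$.
- A *fork* is a node with two leaf children. If that node has height $2-a$, the fork costs at least $\max(a,2e-a)\ge e$.
- Take a chain with an edge $uu'$ along which the height rises by $\Delta$, and add a leaf at $u$. The result costs at least $1-b-\Delta$.

The bounds $a$, $2e-a$ and $1-b-\Delta$ are exact if $0\le b<1/2$, $0\le a\le e$, the added leaves have height $2+b$, and the chain starts at height $2$. Without the added leaf, such a chain costs $0$.

**Lemma 6.** If $11/5\le x<5/2$ and $2<y<x$, then some plan has value in $(y,x]$.

**Proof.** Put $b=x-2$ and $e=1/2-b$. Let $k\ge2$ be the least integer for which $\gamma=ke-2b$ is positive. Then $\gamma\le b$. Indeed, if $k=2$, then $\gamma=1-4b\le b$. If $k>2$, then $\gamma\le e\le b$.

Take a large $n$. Starting from $0$, lay $\lfloor nb/\gamma\rfloor$ consecutive *blocks* of length $\gamma$ in $[0,nb]$. Cut each block into two *pieces*. The cut is at the multiple of $b$ in its interior if there is one, and at its midpoint otherwise.

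The plan first builds $n$ chains at the root. Chain $i$ has a node for the point $(i-1)b$ and for every other endpoint of a piece in $[(i-1)b,ib]$, in increasing order. Thus each piece is an edge of a chain.

The plan then chooses any block. Let its pieces have lengths $\Delta_1\le\Delta_2$. Since $b+\Delta_1\le ke/2\le(k-1)e$, we can write
$$b+\Delta_1=j_1e+a,\qquad j_1\in\{0,\dots,k-2\},\qquad 0\le a\le e.$$
Put $j_2=k-2-j_1$. The plan adds a child $w$ of the root. After that it has two continuations.

1. Add $j_1$ forks at the root, and a leaf at the initial node of the first piece.
2. Add two children of $w$, then $j_2$ forks at the root, and a leaf at the initial node of the second piece.

*Upper bound.* In chain $i$, give the node for the point $t$ height $2+t-(i-1)b$. Give $w$ height $2-a$, the first nodes of the other forks height $2-e$, and all added leaves height $x$. The total costs in the two continuations are
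$$a+j_1e+1-b-\Delta_1=1,\qquad 2e-a+j_2e+1-b-\Delta_2=1.$$
So the value is at most $x$.

*Lower bound.* Suppose a solution is bounded by $y=2+b'$, and put $e'=1/2-b'$. For a given block, let the solution rise by $\Delta_1'$ and $\Delta_2'$ on the two pieces, and give $w$ height $2-a'$. The two continuations give
$$a'+j_1e'-b'\le\Delta_1',\qquad 2e'-a'+j_2e'-b'\le\Delta_2'.$$
Hence $\Delta_1'+\Delta_2'\ge ke'-2b'>\gamma$ for every block.

Let $w_i$ be the first node of chain $i$. Validity gives $\sum_i(2-h(w_i))\le1$, so the total rise along the $n$ chains is at most $nb'+1$. Therefore $\gamma\lfloor nb/\gamma\rfloor\le nb'+1$. This is false for large $n$, because $b'<b$. $\Box$

**Lemma 7.** If $c_1,c_2$ are values of plans and $|c_1-c_2|\le1$, then so is $c=(c_1+c_2+1)/2$.

**Proof.** Take a new root. Play the first plan with its root as a child of the new root. After each maximal play, play a copy of the second plan at another child.

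Add $c-c_i\in[0,1]$ to an optimal solution of plan $i$. Its branch then costs at most $1-(c-c_i)$, and these two bounds sum to $1$. So the value is at most $c$.

Conversely, take a solution bounded by $y$. Choose a maximal play of the first plan with the largest cost $z_1$. Among its continuations, choose one where the second branch has the largest cost $z_2$. Then $z_1+z_2\le1$. Adding $z_i-1$ to the heights in the relevant copy of plan $i$ gives a solution of that plan. Thus $c_i\le y+z_i-1$, and summing gives $c\le y$. $\Box$

**Theorem 3.** If $x\ge11/5$ and $1\le y<x$ are real, then some plan has value in $(y,x]$. Consequently, $\mathrm{FIN}\langle q\rangle\subsetneq\mathrm{FIN}\langle p\rangle$ whenever $0<p\le5/11$ and $p<q\le1$.

**Proof.** Let $Z$ be the set of $x$ for which every nonempty interval $(y,x]$ contains a value. By Lemma 7, $Z$ is closed under $(x_1+x_2+1)/2$ when $|x_1-x_2|<1$.

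The one-move plan has value $1$. So $Z$ contains $3/2$, $7/4$ and $2$. By Lemma 6 it contains $[2.2,2.5)$. Combining this interval with $7/4$ and with $2$ gives $[2.475,2.625)$ and $[2.6,2.75)$. Finally, $x\in Z$ implies $x+1/2\in Z$. Hence $Z\supseteq[11/5,\infty)$. The second statement follows from Theorem 2. $\Box$

### 3.6 A finite game

Fix $m\ge3$ and a multiple $X$ of $1/m$ with $2<X<9/4$. The *grid* is the set of multiples of $1/m$ in $[1,X]$. A node is *low* if its height is at most $X-1$, and *high* otherwise.

A *grid play* starts with a root of height $1$ and adds one leaf at a time. The nodes are called *requests*. Their heights $h$ must lie on the grid and remain valid. A request is *idle* if it has the same height as its parent and, when it is added, every earlier child of that parent begins a free branch. For a high parent, this last condition just says that the parent was a leaf.

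A *reply rule* gives every request a second height $g$, depending only on the play up to that request. We require $g(\mathrm{root})=1$ and that $g$ is always a valid height function.

**Lemma 8.** From $m$ and $X$ one can compute a rational $V=V(m,X)$ and a computable reply rule with the following properties.

1. The replies come from a finite set of rationals and are at most $V$.
2. An idle request gets the same reply as its parent. A branch that is free for $h$ is free for $g$.
3. For every $y<V$, some plan has value in $(y,X]$.

**Proof.** A *link* is a pair of nodes of equal height, the second being a child of the first. We define a game between A and B on trees made of links. It starts with one link of height $1$. Player A must keep $h$ valid and on the grid, and has two kinds of moves.

- **A1.** Attach a link of height $t<h(p)+1$ to a node $p$. If $p$ is a leaf, then $t>h(p)$ is required.
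- **A2.** To the second node of a low link $p$, attach a chain of links with heights $t_1<\dots<t_k$, where $t_1\ge h(p)+1$. Attach one more link to a non-leaf node of this chain.

Player B gives each link a height $g$, and gives the initial link height $1$. Whenever a low link $p$ is created, including the initial one, B also fixes a table of numbers
$$\tau_p(t_1,\dots,t_k)\in[g(p)+1,\,y].$$
The table has an entry for every increasing grid sequence with $t_1\ge h(p)+1$, and entries do not decrease when a sequence is extended. In a move A2, the $i$-th link of the chain must get $\tau_p(t_1,\dots,t_i)$. Player B *wins with bound $y$* if $g$ is always a valid height function bounded by $y$.

*The game is finite.* No position has a free branch. Consider an edge along which $h$ rises, from a node of height $t$ to a node $w$. The branch at $w$ contains an antichain $S$ with
$$L_h(S)-t\le|S|-1/m.\tag{2}$$
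If $h(w)<t+1$, take $S=\{w\}$. Otherwise take two incomparable nodes, for which $L_h(S)-t\le2X-3<2$.

Call a maximal connected set of nodes of equal height a *plateau*. Take the union of the antichains (2) over the rising edges leaving a plateau. Validity for this union shows that there are at most $mt<3m$ such edges. A plateau contains at most two leaves, since $X<3$. A path has fewer than $2m$ rising edges. So there are at most $2(3m)^{2m}$ leaves.

Every move increases the sum of $mh$ over the leaves. The game therefore lasts at most $N=(3m)^{2m+2}$ moves.

The moves available to A do not depend on B. So a strategy for B is a finite vector of reals indexed by A's histories, and winning is a finite system of rational linear inequalities in this vector and $y$. It is feasible for $y=X$, by copying A. Let $V$ be the least feasible $y$, and fix a rational optimal strategy.

*The reply rule.* In a grid play, the *core* consists of the nodes outside all free branches. It only grows. Each node has at most one idle child, so the edges leading to idle requests divide the tree into chains, which we call *runs*.

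Represent each run of the core by a link. A run attached to the last node of another run is attached to the second node of that run's link. A run attached to an earlier node is attached to the first node of the link. These attachments never change, because a node with a child in the core cannot receive an idle child.

For heights constant on runs, the core is valid exactly when this tree of links is valid. To see this, move the members of an antichain to the last nodes of their runs, or to the second nodes of their links. This preserves the antichain and its value of $L$, and the resulting antichains correspond.

We answer a new request as follows.

- If it starts or extends a free branch, use the table of the run to which that branch is attached. The argument is the sequence of distinct heights in the branch.
- If its parent is in the core and it is idle, copy the parent's reply.
- If its parent is in the core and neither case applies, it is a move A1. Use B's answer.
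- Otherwise it makes a free branch cease to be a chain. Treat this as a move A2 and use B's answer.

In the last case, the branch is attached to the last node of a run, as A2 requires. For if its attachment node had an idle child, that child and two incomparable nodes of the branch would have $L_h\le2X-2<3$. The replies already given on the branch agree with the table.

Thus $g$ is valid on the core, and the remaining branches are free for $g$. This proves properties 1 and 2.

*Property 3.* Let $P_n$ be the plan consisting of all grid plays with at most $n$ requests. Its value is at most $X$. Suppose that $y<V$ and every $P_n$ has a solution bounded by $y$. For each $\epsilon>0$, we imitate the game by a grid play and read off replies from such a solution. The length of the imitation will be bounded in terms of $m$ and $\epsilon$, so $n$ can be chosen in advance.

To make a link, request a chain of nodes of the required height until two consecutive replies differ by at most $\epsilon$. This takes $O(1/\epsilon)$ requests. The last two nodes represent the link, and B answers with the first of their replies. For the initial link B answers $1$ instead, which preserves the required inequalities.

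After making a low link $p$, build a stock of free branches at its second node. Process the sequences $(t_1,\dots,t_k)$ in order of length. Extend many branches reserved for $(t_1,\dots,t_{k-1})$ by a link of height $t_k$, starting new branches if $k=1$. By the pigeonhole principle, an $\Omega(\epsilon)$ fraction of the new links have replies within $\epsilon$ of one number. Declare that number to be $\tau_p(t_1,\dots,t_k)$. Divide those branches between this sequence and its one-step extensions.

Starting with enough branches leaves at least $\max(N,1/\epsilon)$ for each sequence. The table is monotone up to $O(\epsilon)$. Validity for the first links of $1/\epsilon$ or more stocked branches gives $\tau_p(t_1)\ge g(p)+1-O(\epsilon)$.

Imitate A1 by making a link. Imitate A2 by taking an unused stocked branch and making the additional link on it. The imitation is a grid play, since it differs from the position only by chains of equal heights and by free branches.

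The resulting strategy satisfies every inequality for bound $y$ up to $O(\epsilon)$, with a constant depending only on $m$. These strategies lie in a bounded subset of a fixed finite-dimensional space. A limit point as $\epsilon\to0$ wins with bound $y<V$, a contradiction. $\Box$

### 3.7 Universal simulation

**Theorem 4.** Let $2<y_0<x_0<9/4$ be rational. If no plan has value in $(y_0,x_0]$, then $F(x_0)=F(y_0)$.

We would like to treat the members of $E$ as requests. The difficulty is that a string can be enumerated after one of its extensions, whereas a request must be a new leaf. Randomly omitting requests overcomes this with a small loss of probability. We then recover the loss by Lemma 3.

#### 3.7.1 Dividing conjectures

Some conjectures must be issued before we know how finely they will have to be divided. For these we use *coins*. There are $C$ coins of each *level* $i\ge1$, each of weight $2^{-i}/C$.

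**Lemma 9.** For every $J$ and $\epsilon>0$ there is a $C$ with the following property. Suppose a rational probability distribution $\mu$ on binary words is revealed one digit at a time, for at most $J$ digits. Then an algorithm can give every coin one digit per step so that, for all $k\ge0$ and all sets $W$ of words of the current length, the coins of levels at most $k$ with words in $W$ weigh at least
$$(1-2^{-k})\mu(W)-\epsilon2^{-k}.$$

**Proof.** Call a set of coins *$R$-rich* if, whenever it has a coin of some level, it has at least $R$ coins of every later level. Put $R_J=1$ and $R_s=4R_{s+1}+4$, and take $C\ge R_0$. We keep the set of coins with any given word of length $s$ $R_s$-rich.

Suppose such a set has $n_i$ coins of level $i$. Let $\theta\le1/2$ be the conditional probability of the less likely next digit, with $\theta=0$ for a word of probability zero. Put $R=R_{s+1}$ and $\eta_0=0$. Give that digit to $k_i$ coins of level $i$, where
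$$k_i=\max\big(0,\lfloor2\eta_{i-1}+\theta n_i\rfloor-R\big),\qquad \eta_i=2\eta_{i-1}+\theta n_i-k_i.$$

Then $0\le\eta_i<R+1$. If $k_i>0$, then $\eta_i\ge R$ and hence $k_{i+1}\ge R$. Up to and including the first occupied level, $k_i\le n_i/2$. After it, $k_i\le n_i/2+R+2\le n_i-R$. So the division is possible and both parts are $R$-rich.

Also $\sum_{i\le k}(\theta n_i-k_i)2^{-i}=\eta_k2^{-k}$. Each step therefore adds at most $R_02^{-k}/C$ to the error for a word. It suffices to take $C\ge2^JJR_0/\epsilon$ as well. $\Box$

#### 3.7.2 Choice of parameters

We begin the proof of Theorem 4. Choose $n$ with $y_0n/(n-1)\le x_0$. There are finitely many plans with fewer than $n$ non-root moves. So we can choose a rational $X\in(x_0,9/4)$ such that none of them has value in $(y_0,X]$. By Lemma 1, no plan at all has value there.

Choose $m\ge3$ with $mX$ an integer and $(1+3/m)x_0<X$. By Lemma 8, $V(m,X)\le y_0$. Choose a positive rational $\delta$ with
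$$\delta\le\frac{y_0-2}{10m},\qquad(1+3/m)(x_0+\delta)\le X.$$
By transitivity, it suffices to prove $F(x)\subseteq F(y)$ for rationals $y_0\le y<x\le x_0$ with $x-y\le\delta$.

Let $M$ learn $U$ with probability $1/x$. Take $H$ and $E$ from Lemma 4 with $z=x+\delta$. Every $f\in U$ has a shortest prefix $r$ with $H(r)\ge1$. Our learner waits for it, and everything below is effective in $r$.

Restrict to the extensions of $r$, reset $H(r)=1$, and add $r$ to $E$. With $E$ as the marked set, $H$ is valid. Lemma 2 gives a valid function $h$ on the grid, with $h(r)=1$.

If $h(\rho)>1$, then $H>1+1/m$ on all extensions of $\rho$. Apply Lemma 3 there with $\kappa=1/m$. The new heights are at most $z-(z-2)/(3m)<y$. Round them by Lemma 2 on a sufficiently fine grid and apply Corollary 1. We obtain a rational $\epsilon>0$, independent of $r$ and $\rho$, such that:

> **(∗)** For every $\rho$ with $h(\rho)>1$, we can effectively construct a machine $M_\rho$ that learns all $f\in U$ extending $\rho$ with probability at least $(1+2\epsilon)/y$.

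The words *low* and *high* now refer to $h$.

**Claim 1.**

- (a) The low members of $E$ form a chain.
- (b) If $w\in E$ is incomparable with a low $u\in E$, then $h(w)\ge3-h(u)$, and the members of $E$ extending $w$ form a chain.
- (c) An antichain in $E$ whose members all extend one high string has at most $2m$ members.

**Proof.** (a) Two incomparable low strings have $L_h\le2X-3<2$.

(b) Validity for $\{u,w\}$ gives $h(w)\ge3-h(u)\ge4-X$. Two incomparable extensions of $w$, together with $u$, would have
$$L_h\le(X-1)+2X-1-h(w)\le4X-6<3.$$

(c) For $k$ such members, $k\le L_h\le X+(k-1)(1-1/m)$. Hence $k\le m(X-1)+1\le2m$. $\Box$

#### 3.7.3 Scenarios

Enumerate $E$ without repetitions, with $r$ at stage $0$ and at most one string at each later stage.

A high member is *accepted* unless an extension of it was accepted earlier. The accepted strings form a forest under the prefix order, and it grows by adding leaves. We call its trees *bushes* and their roots *stems*.

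A bush is *late* if its stem is incomparable with a low member enumerated earlier. By Claim 1(b), a late bush is always a chain. The stem of any other bush extends all low members enumerated before it.

The first low member of height greater than $1$ is *candidate* number $0$. After a candidate, the next candidate is the first low member longer than all strings enumerated up to and including that candidate.

Let $\ell(t)$ count the members of height $1$, other than $r$, enumerated by stage $t$ and before the first candidate. Then $\ell(t)\le t$. Fix an integer $K_0\ge2m/\epsilon$. If a candidate appears, this counter has reached its final value $\ell$, and we put $K=K_02^\ell$.

For an integer $j\ge0$, *scenario $j$* has the following requests, in order of enumeration:

- the root $r$;
- all accepted strings;
- the candidates whose numbers are congruent to $j$ modulo $K$.

The parent of a request is the longest earlier request that is a prefix of it. Heights are given by $h$, except that all nodes of late bushes get height $X$. The scenario stops just before any request that would violate validity.

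All scenarios agree until the first candidate appears. If none appears, we take $K=1$.

A bush is *heavy* if it is not late and one of the following holds:

- it eventually ceases to be a chain;
- its stem $w$ has a low prefix $u\in E$ with $h(w)<h(u)+1$.

Every other bush is a free branch in every scenario at all times. Heaviness is used only in the analysis.

**Claim 2.** There are at most $2m$ heavy bushes. Together they contain at most $J=12m^3$ non-idle requests.

**Proof.** Each heavy bush contains an antichain $S$ with $L_h(S)-h(u)\le|S|-1/m$, for some low prefix $u\in E$ of its stem $w$. If the second condition holds, take $S=\{w\}$. Otherwise $h(w)\ge2$, and we take two incomparable nodes and $u=r$, as in (2).

The strings $u$ lie on one chain. So the union $S'$ of $k$ such antichains has $L_h(S')\le X-1+|S'|-k/m$. Hence $k\le2m$.

By Claim 1(c), a bush has at most $2m$ leaves. A request in it is idle exactly when it extends a leaf of the bush without changing the height. Every other request increases the sum of $mh$ over its leaves, and this sum is at most $6m^2$. $\Box$

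A candidate is *bad* if it is a prefix of the stem of a heavy bush, and that stem was enumerated earlier. A scenario is *good* if it selects no bad candidate.

For a function $f$, consider the requests that are prefixes of $f$ and are longer than all earlier such requests. Each is the parent of the next. We call them the *path of $f$* in the scenario.

**Claim 3.** At most $2m$ of the $K$ scenarios are not good. A good scenario never stops. In a good scenario, the path of $f$ is infinite for every $f\in U$ having a prefix of height greater than $1$.

**Proof.** A stem $w$ can make only the first candidate after it bad, because all later candidates are longer than $w$. Each candidate belongs to one scenario modulo $K$. Claim 2 gives the first statement.

Consider an antichain $S$ in the tree of a good scenario. Since free branches preserve validity, we may assume that $S$ consists of nodes of heavy bushes and at most one candidate $u$. The nodes in bushes are incomparable as strings.

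Suppose $u$ were a prefix of one of them, and hence of its stem $w$. If $w$ came before $u$, then $u$ would be bad. If $w$ came later, it would be a descendant of $u$ in the scenario. Both are impossible, so $S$ is also an antichain of strings in $E$.

Every common ancestor in the scenario is a common prefix. By (1), the value of $L_h(S)$ in the scenario is at least its value in the tree of strings, and hence at least $|S|$. Thus the scenario never stops.

Suppose $f\in U$ has a high prefix. By Claim 1(c), members of $E$ leave $f$ at only finitely many places beyond it. So all members extending some longer prefix are prefixes of $f$. There are infinitely many of them, and each one longer than all its predecessors is accepted.

If $f$ has no high prefix, Claim 1(a) shows that all low members are prefixes of $f$. There are then infinitely many candidates, and every good scenario selects infinitely many. $\Box$

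#### 3.7.4 Conjectures issued at the root

Apply the reply rule of Lemma 8 in every scenario. Let $D$ be a common denominator of $y$ and all replies, and apply Lemma 5 to the replies. The $D$ tokens born on $r$ are the *root tokens*. By Lemmas 8(2) and 5(2), the only bushes they can enter are heavy.

An *event* is a non-idle accepted string to which a root token moves in some scenario. Events can be recognized when they occur. By Claim 2, there are at most $J$ of them.

Give each root token in each scenario a binary word, recording at which events it moves. Let $\mu$ be the distribution of this word for a uniformly random root token and scenario. Use Lemma 9 to give words to coins.

The *program of a coin* prints a growing string, starting from $r$, by these rules.

- While its word has no $1$, it moves to the longest low member of $E$ enumerated so far.
- At an event where it receives digit $1$, it moves to that event.
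- If it stands on an accepted string that receives an idle child, it moves to the child.

If a rule would take it to a string that does not extend its current one, it prints nothing further.

**Claim 4.** If a root token computes $f$ in a good scenario, then every coin with the same final word computes $f$.

**Proof.** By Lemma 5(3), a token cannot enter a bush at an idle request. So if the word has no $1$, the token visits infinitely many candidates. All low members are then prefixes of $f$, and the coin computes $f$.

Otherwise, the token enters a heavy bush at its first $1$. Either this event is the stem, or, by Lemma 5(3), the bush is no longer a chain. In both cases the event extends all low members enumerated so far. In the first case this is because the bush is not late. In the second it follows from Claim 1(b).

The coin can therefore move to this event. From then on it has the same position as the token, by its word at events and by Lemma 5(3) at idle requests. $\Box$

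#### 3.7.5 The simulating machine

On input $f$, the machine works as follows.

1. Find $r$. Choose a level $i\ge1$ with probability $2^{-i}$.
2. For $t=|r|,|r|+1,\dots$, do the following. If $h(f|t)>1$, hand over to $M_{f|t}$ from (∗). Otherwise, if $\ell(t)\ge i$, go to step 3.
3. Choose $d\in\{1,\dots,Dy\}$ uniformly. If $d\le D$, output the program of a uniformly random coin of level $i$.
4. If $d>D$, read on until the first $t$ with $h(f|t)>1$. Choose $j\in\{0,\dots,K_02^t-1\}$ uniformly. Run scenario $j$. When a token $(v,d)$ is born on the path of $f$, output its program.

The uniform choices are made exactly, by rejection sampling.

*Proof of correctness.* Let $f\in U$.

**Case 1: all prefixes of $f$ have height $1$.** By Claim 1(a), all low members are prefixes of $f$. So there is no candidate, and $\ell(t)\to\infty$.

Every stem is incomparable with a long prefix of $f$ in $E$. By Claim 1(b), every bush is a chain whose stem has height at least $2$. Thus no bush is heavy, there are no events, and every coin computes $f$. The machine reaches step 3 and succeeds with probability $1/y$.

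**Case 2: $\rho=f|t$ is the shortest prefix of height greater than $1$.** Put $k=\ell(t-1)$. The machine reaches step 3 exactly when $i\le k$.

In a good scenario $j$, let $a_j$ be the number of root tokens computing $f$. Let $n_j$ be the number of other tokens born on the path of $f$ that compute $f$. By Claim 3 and the remark after Lemma 5, $a_j+n_j\ge D$. For the other scenarios put $a_j=n_j=0$.

Let $\mathbb E$ denote the average over $0\le j<K_02^t$. We need two facts:

- (i) at most a fraction $\epsilon2^{-k}$ of these $j$ give scenarios that are not good;
- (ii) $\mathbb E\,a_j$ equals the average of $a_j$ over all $K$ scenarios.

Both are immediate if there is no candidate. If there is one and $t\ge\ell$, then $j$ is uniform modulo $K$. Both facts follow, using Claim 3 and $k\le\ell$.

Suppose $t<\ell$. The values of $j$ then give distinct scenarios, so (i) follows from Claim 3 and $k\le t$. Some member $u\in E$ of height $1$ is longer than $t$, and so is incomparable with $\rho$. By Claim 1(a,b), every request extending $\rho$ is high. Moreover, a bush whose stem extends $\rho$ is a chain, its stem has height at least $2$, and the low prefixes of that stem in $E$ have height $1$. Such a bush is not heavy. Hence no root token computes $f$, and both averages in (ii) are zero.

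By Claim 4, Lemma 9 and (ii), the coins of levels at most $k$ that compute $f$ weigh at least $(1-2^{-k})\mathbb E\,a_j/D-\epsilon2^{-k}$. Adding the contributions of steps 2, 3 and 4 and using (i), we get
$$
\begin{aligned}
y\Pr[\text{success}]
&\ge2^{-k}(1+2\epsilon)+(1-2^{-k})\frac{\mathbb E(a_j+n_j)}D-\epsilon2^{-k}\\
&\ge2^{-k}(1+2\epsilon)+(1-2^{-k})(1-\epsilon2^{-k})-\epsilon2^{-k}\ \ge\ 1 .
\end{aligned}
$$
Thus $U\in F(y)$, which completes the proof of Theorem 4. $\Box$

### 3.8 The decision algorithm

**Theorem 5.** For rational $2<y<x$, we have $F(x)=F(y)$ if and only if no plan has value in $(y,x]$.

**Proof.** If there is such a plan, apply Theorem 2. If there is none, then $x<11/5$ by Theorem 3, and Theorem 4 applies. $\Box$

**Theorem 6.** There is an algorithm that receives rational $p,q\in(0,1]$ and decides whether $\mathrm{FIN}\langle p\rangle=\mathrm{FIN}\langle q\rangle$. Its running time is at most triply exponential in the binary length of the input.

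**Proof.** Assume $p<q$. If $q\ge1/2$, use Theorem 1. If $p\le5/11$, the classes differ by Theorem 3.

Otherwise put $x=1/p$ and $y=1/q$, so that $2<y<x<11/5$. Let $z=(x+y)/2$. Choose $n\ge2$ and $m\ge3$ such that $mx$ is an integer and
$$\frac{yn}{n-1}\le z,\qquad(1+3/m)z\le x.$$
Perform two tests.

1. Does some plan with fewer than $n$ non-root moves have value in $(y,x]$?
2. Is $V(m,x)>y$?

Answer that the classes are equal exactly when both answers are no.

If either answer is yes, some plan has value in $(y,x]$. For test 2 this is Lemma 8(3).

Conversely, suppose that such a plan exists and test 1 says no. By Lemma 1, some plan has value in $(y,z]$. Lower the root of an optimal solution to $1$ and apply Lemma 2. Every play of the plan becomes a grid play with $X=x$. The reply rule then gives a solution bounded by $V(m,x)$, so test 2 says yes. Correctness follows from Theorem 5.

For inputs of length $l$, we can take $n,m\le2^{O(l)}$. Test 1 solves $2^{O(n\log n)}$ linear programs of size $2^{O(n)}$. In test 2 the game has at most $N=(3m)^{2m+2}$ moves. Its positions have $O(mN)$ nodes, and there are $2^{O(m)}N$ choices per move. Its linear program therefore has size $2^{O(N^2)}$. Linear programming takes polynomial time, which gives the bound. $\Box$

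## 4 Conclusion

The decidability theorem of [1] holds without the requirement that conjectures be total, and with an elementary time bound. The well-ordering on which its proof was based does not carry over: for FIN, the learning power changes at every point of $(0,5/11]$.

We leave the following questions open.

1. Is $5/11$ the largest constant for which Theorem 3 holds? Is the hierarchy well-ordered above it?
2. Can equivalence be decided in polynomial time?
3. For which rational $p$ does a finite team with success ratio $p$ have the full power of $\mathrm{FIN}\langle p\rangle$?
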